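# A width dichotomy for learning stream X-machines over definable memories, assuming local pseudorandom generators

Claude

*Autonomous unpublished manuscript*

**Abstract**

A stream X-machine is a finite control whose transitions operate on a data structure. Its control can be learned from queries by unfolding a finite memory into an automaton, but this is infeasible for large memories and impossible for unbounded ones. This paper determines which memory structures allow learning in time polynomial in the size of the control, the number of processing functions and the length of the counterexamples. We consider every fixed structure that stores and returns values according to determinate, polynomial-time rules definable in monadic second-order logic. Examples are stacks, queues and networks of communicating machines. The processing functions are known and output-distinguishable, and hypotheses are polynomial-time programs. To each structure we assign a width, a relative form of tree-width. If the width is finite, all deterministic machines over the structure are exactly learnable in polynomial time. If it is infinite, they are not, assuming local pseudorandom generators with polynomial stretch. Under the same assumption, a structure used by a single machine is learnable precisely when its monadic second-order theory is decidable.

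*Keywords:* learning from queries, extended finite state machines, communicating X-machines, tree-width, pseudorandom generators

## 1. Introduction

Angluin [1] showed that finite automata can be learned in polynomial time from membership and equivalence queries. Software, however, also has data. Stream X-machines [2] model this by labelling the transitions of an automaton with processing functions, which inspect and update a memory. A small control can then describe a system with very many configurations.

Ipate, Gheorghe and Lefticaru [3] study how to learn the control when the processing functions are known. They assume a finite memory, treat the sequences that it cannot execute as "don't care" sequences, and adapt the learning of separating automata [4]. They propose communicating X-machines as the next case to study. Their intermediate automaton tracks the memory as well as the control, so the succinctness of the model is lost. This raises a basic question: *for which memory structures does Angluin's theorem hold, with a cost that does not depend on the number of memory values?*

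We answer this question for all structures that store and return values according to determinate, polynomial-time rules definable in monadic second-order logic (MSO). A fixed number of communicating components is allowed. We define a width for such a structure and prove that finite width gives a polynomial-time exact learner. Assuming local pseudorandom generators with polynomial stretch, infinite width rules one out. As in [3], the processing functions are known and output-distinguishable. Unlike in [3], the learner outputs a program equivalent to the target, which need not be a minimal machine. The lower bound holds for every efficiently evaluable form of hypothesis.

Earlier learning results concern particular models. Separating automata can be learned with the help of an SMT solver [5]. There are algorithms for modular visibly pushdown automata [6], visibly pushdown automata with an accessible stack [7], one-counter automata [8], and communicating automata under boundedness conditions on the channels [9]. In verification, Madhusudan and Parlato [10] explained many decidability results through the tree-width of executions; see also [11]. We adopt their view of an execution as a graph. To our knowledge, no corresponding classification of learnability has been published.

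Our algorithm builds on the learning of multiplicity word and tree automata [12, 13, 14]. It also uses connection matrices [15], which Labai and Makowsky [16] applied to learning graph parameters. Cryptographic hardness of learning with membership queries was studied in [17], and local generators were used for learning from random examples in [18]. Our lower bound follows the pattern of the tree-width lower bounds for constraint satisfaction [19, 20], using graph arguments adapted from [21, 22] and the tree construction of [23].

Communication creates a difficulty on each side. The learner must handle executions of unbounded tree-width, since these can occur in structures of finite width. The hard machines must perform a secret computation although everything they store or send is visible.

Sections 2 and 3 give the background. Section 4 defines the memory structures and states the main theorem. Sections 5 and 6 construct the learner, and sections 7 and 8 prove the lower bound and derive consequences. Section 9 concludes.

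## 2. Preliminaries

We write $[n]=\{1,\dots,n\}$. Linear algebra is over the two-element field. Paths, connectivity, minors and tree-width refer to the underlying undirected graph of a structure. Disjoint paths are vertex-disjoint, and a path may consist of one vertex. For a vertex set $C$, $\partial C$ is the set of vertices outside $C$ with a neighbour in $C$.

Besides Menger's theorem, the main proof uses two known facts.

**Fact 2.1** ([24], in a weakened form). *There is a positive integer $\alpha$ such that, for all $l$, every graph of average degree at least $\alpha l^2$ has the complete graph $K_l$ as a minor.*

**Fact 2.2** (composition theorem, see [25]). *Fix an MSO sentence $\psi$ over a finite relational vocabulary and a number $j$. The finite structures with $j$ distinct numbered elements fall into finitely many classes with the following property. If two structures are glued along their numbered elements, their classes determine whether the result satisfies $\psi$.*

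## 3. Background - learning stream X-machines from queries

We recall the model of [2, 3]. Let $\Sigma$ and $\Gamma$ be input and output alphabets, and let $Mem$ be a set with an initial value. A *type* is a finite set $\Phi$ of partial functions $Mem\times\Sigma\to\Gamma\times Mem$, called *processing functions*. It is *output-distinguishable* if distinct functions never give the same output on the same memory value and input. A sequence in $\Phi^*$ is *realizable* if its functions can be applied in turn, from the initial memory value, on some input sequence.

A *stream X-machine* $Z$ of type $\Phi$ has as its control a partial deterministic automaton over $\Phi$ in which every state is accepting. Let $L_Z$ be the language of this automaton. The machine is *deterministic* if distinct functions leaving the same state have disjoint domains. In that case an input sequence $s$ drives at most one sequence of $L_Z$. We let $f_Z(s)$ be the resulting output sequence, and leave it undefined if there is none.

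A learner knows $\Phi$ and asks two kinds of queries about an unknown deterministic $Z$.

- A *value query* $s$ returns $f_Z(s)$ or "undefined".
- An *equivalence query* presents a hypothesis. The answer is "yes" if the hypothesis computes $f_Z$, and otherwise an input sequence on which they differ.

Hypotheses may use any representation that can be evaluated in time polynomial in the lengths of the hypothesis and the input.

The lower bound uses a standard assumption. Goldreich [26] proposed a candidate construction, and the assumption is one of those used in [27]. We state it for non-uniform circuits.

**Assumption 3.1.** *For some constant $\varepsilon>0$ there are functions $\mathcal G_n:\{0,1\}^n\to\{0,1\}^{\lceil n^{1+\varepsilon}\rceil}$, with each output bit depending on a constant number of input bits, such that every polynomial-size circuit family has negligible advantage in distinguishing the image of a uniform seed from a uniform string.*

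## 4. Motivation - machines with unbounded memories

For a stack of capacity $l$ over two values, an automaton for the realizable sequences needs at least $2^l$ states. For an unbounded stack no such automaton exists. Yet the rule that says which push a pop reads from is simple. We describe a memory structure by rules of this kind.

Fix finite sets $P$ of *components* and $A$ of *commands*. Each command belongs to one component and is either a *write* or a *read*.

A *shape* is a finite set of *events*, each labelled by a command, with the following relations.

- The events of each component $p$ form a directed path under $\to_p$.
- Every read $e$ has exactly one *source* $e'\rhd e$, and the source is a write. The relation $\rhd$ has no other pairs.
- The union of these relations is acyclic.

The reflexive transitive closure of this union is the *causal order*. We write $|S|$ for the number of events of a shape $S$, and we identify isomorphic shapes.

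**Definition 4.1.** A *discipline* is a non-empty class $K$ of shapes with four properties.

- **(D1)** Every down-set, in the causal order, of a member of $K$ is in $K$.
- **(D2)** Suppose $S,S'\in K$ and each component's command sequence in $S'$ is a prefix of its sequence in $S$. Then $S'$ is a down-set of $S$, with the same sources, when events are identified by their positions.
- **(D3)** $K$ is definable in MSO.
- **(D4)** Given a word over $A$, one can decide in polynomial time whether it is a linearization of a member of $K$, and construct that member.

Condition (D2) expresses determinacy: the source of a read does not depend on a race between components. It makes the member in (D4) unique.

**Example 4.1.** In a stack, a pop reads the latest push not yet popped. In a queue or channel, the $i$th removal reads the $i$th insertion. In a register private to a component, a read has the latest assignment as its source. Any fixed collection of private stacks, queues, deques and registers, together with point-to-point channels, gives a discipline. An internal action, or a successful emptiness test on a private structure, is a write that is never read.

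Let $D$ be a finite set of values. A sequence over $A\times D$ is *legal* if its commands linearize a member of $K$ and each read has the value of its source. We take $Mem$ to be the set of legal sequences, starting from the empty one. In the examples, keeping only the current contents would give the same realizable sequences and computed functions.

**Definition 4.2.** A processing function *over $K$* is given by a quadruple $(\sigma,a,d,\gamma)\in\Sigma\times A\times D\times\Gamma$. It maps $(\eta,\sigma)$ to $(\gamma,\eta(a,d))$ when $\eta(a,d)$ is legal, and is undefined elsewhere. A *type over $K$* is a finite output-distinguishable set $\Phi$ of such functions. We write $\Phi_p$ for those whose command belongs to $p$.

A *machine over $K$* is a family $Z=(Z_p)_{p\in P}$ of controls over the alphabets $\Phi_p$ whose interleaving product is a deterministic stream X-machine.

Thus a sequence is in $L_Z$ exactly when each $Z_p$ accepts its projection onto $\Phi_p$. Let $k=|\Phi|$, and let $z\ge1$ be the total number of transitions of the $Z_p$ (take $z=1$ if there are none).

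**Definition 4.3.** $K$ is *polynomially learnable* if there is a possibly randomized learner with the following properties, for every type and machine over $K$ and every choice of counterexamples.

1. With probability at least $1/2$ it reaches the answer "yes".
2. At every moment its running time is bounded by a polynomial in $k+z+m$, where $m$ is the length of the longest counterexample so far.

The discipline is fixed, and the polynomial may depend on it. The sets $\Sigma,\Gamma,D$ vary with the type.

A *cone* is a member of $K$ with a greatest event, its *top*. Cones are connected. The *spine* of a cone is the set of events of the component to which the top belongs.

**Definition 4.4.** A connected set $C$ of events of a cone is *$w$-separable* if either

1. $C$ is disjoint from the spine, or
2. there is a non-empty $T\subseteq C$ with $|\partial C|+|T|\le w$ such that every connected component of $C\setminus T$ is $w$-separable.

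The *width* of a cone is the least $w$ for which its whole event set is $w$-separable. The width of $K$ is the supremum of the widths of its cones.

**Note 4.1.** If the spine is the whole cone, this is the usual recursive description of tree-width [28], with bags $\partial C\cup T$. The width is then the tree-width plus one. A smaller spine only makes separation easier, so the width never exceeds the tree-width plus one.

**Theorem 4.1.** *Let $K$ be a discipline.*

1. *If $K$ has finite width $w$, then $K$ is polynomially learnable. The learner is deterministic and asks $O(z^w)$ equivalence queries.*
2. *Under Assumption 3.1, if $K$ has infinite width, then it is not polynomially learnable. More precisely, for every $c$ there is $w_c$ such that no discipline of width greater than $w_c$ has a learner running in time $O((k+z+m)^c)$.*
3. *Under Assumption 3.1, if infinitely many cones $S$ of $K$ have width at least $(\log_2|S|)^8$, then polynomial learning already fails for one fixed type with four data values.*

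## 5. Fragments and the connection matrix

In this section and the next, $K$ has finite width $w$ and $Z$ is the target.

**Lemma 5.1** (cf. [3]). *For a realizable sequence $\pi$, one value query decides whether $\pi\in L_Z$.*

*Proof.* Let $s$ and $o$ be the input and output sequences of $\pi$. If $\pi\in L_Z$, then $f_Z(s)=o$. Conversely, if $f_Z(s)=o$, then some realizable $\pi'\in L_Z$ has the same inputs and outputs. A first difference between $\pi$ and $\pi'$ would contradict output-distinguishability. ∎

A *labelled cone* is a cone in which every event carries one function of $\Phi$ with the appropriate command, and every read has the value of its source. We also mark the first event of each component by a unary predicate $\mathit{first}$. The cone is *accepted* if each $Z_p$ accepts the label sequence of $p$. Every linearization of a labelled cone is realizable, so acceptance can be decided by Lemma 5.1.

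**Definition 5.1.** A *fragment* is an arbitrary finite structure with binary relations $\to_p$ $(p\in P)$ and $\rhd$, and unary predicates $\mathit{first}$ and $\phi$ $(\phi\in\Phi)$. Some of its elements, the *ports*, carry distinct numbers from $[w]$. These numbers form its *port set*.

The product $FG$ is the disjoint union of $F$ and $G$ with equally numbered ports identified. For $I\subseteq[w]$, the fragment $F|_I$ is obtained by erasing the numbers outside $I$.

Let $g(F)=1$ if $F$, ignoring port numbers, is an accepted labelled cone, and let $g(F)=0$ otherwise. This value can be found in polynomial time with at most one value query. Indeed, we check that $F$ is a correctly labelled shape with a top, linearize it, compare it with the shape given by (D4), and apply Lemma 5.1.

The *connection matrix* has rows and columns indexed by fragments, with entries $\langle F,G\rangle=g(FG)$. Comparing the identifications made on each side gives

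$$\langle (F_1F_2)|_I,\;G\rangle=\langle F_1,\;F_2(G|_I)\rangle=\langle F_2,\;F_1(G|_I)\rangle. \tag{1}$$

**Lemma 5.2.** *The connection matrix has rank $\rho=O(z^w)$, with a constant depending only on $K$.*

*Proof.* Let $F^\circ$ be $F$ with each label replaced by its command. This operation commutes with gluing. By (D3), there is an MSO sentence $\psi$, independent of $\Phi$, stating that a structure is a cone of $K$ with correct $\mathit{first}$ marks.

Define a structure $\Delta$ whose elements are the transitions of the $Z_p$, each carrying its label.

- A transition satisfies $\mathit{first}$ if it leaves an initial state.
- Two transitions of $Z_p$ are related by $\to_p$ if the former ends where the latter starts.
- Two transitions are related by $\rhd$ if their labels have the same data value.

Suppose $F^\circ\models\psi$. Then every element of $F$ has a label. A homomorphism $F\to\Delta$ forces this label to be unique, enforces the equalities of values, and describes a run of each $Z_p$. Runs are unique, so there is one homomorphism if $g(F)=1$ and none otherwise. Hence, for every fragment,

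$$g(F)=[F^\circ\models\psi]\cdot\hom(F,\Delta).$$

Divide the matrix into $4^w$ blocks according to the port sets of the row and the column. In one block, let $J$ be the intersection of these sets. Then

$$\langle F,G\rangle=[(FG)^\circ\models\psi]\sum_{\lambda:J\to\Delta}\hom_\lambda(F,\Delta)\,\hom_\lambda(G,\Delta),$$

where $\hom_\lambda$ counts the homomorphisms that agree with $\lambda$ on the ports in $J$. By Fact 2.2, the first factor depends on $F$ only through one of boundedly many classes. The rows of one class span a space of dimension at most $z^{|J|}$. Summing over classes and blocks proves the claim. ∎

A *term* is an expression whose leaves are fragments and whose operations are $(F,G)\mapsto(FG)|_I$. We use a term also to denote its value.

A *$p$-atom* is either one port with one label from $\Phi_p$, or two ports joined by one $\to_p$ edge. There are $O(k+1)$ atoms. A fragment is *$p$-free* if it has no label from $\Phi_p$ and no $\to_p$ edge. Such a fragment may have arbitrarily large tree-width.

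**Lemma 5.3.** *Given a labelled cone $S$ with top in component $p$, one can compute in polynomial time a term $\theta_S$ with value $S$. It has $O(|S|)$ leaves, each a $p$-atom or a $p$-free fragment with at most $|S|$ elements.*

*Proof.* Every set $C$ in the recursion of Definition 4.4 has $|\partial C|\le w$. It is determined by $\partial C$ and one of its elements, so there are polynomially many candidates. Suitable sets $T$ can therefore be found by dynamic programming on $|C|$.

Call a label, a $\mathit{first}$ mark or an edge a *fact*. Given a numbering of $\partial C$, let $F_C$ be the fragment on $C\cup\partial C$, with ports $\partial C$, containing the facts that involve an element of $C$.

If $C$ misses the spine, then $F_C$ is $p$-free and we use it as a leaf. Otherwise give the elements of $T$ unused numbers. Multiply together the terms for the connected components of $C\setminus T$ and one leaf for each fact within $\partial C\cup T$ that involves $T$. Then erase the numbers of $T$, using an empty leaf if an operation is needed for this. The value is $F_C$.

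A leaf with a single fact is a $p$-atom or is $p$-free. Each of the $O(|S|)$ facts occurs in exactly one leaf, and there are at most $|S|$ empty leaves. ∎

## 6. Learning under finite width

### The observation table

The learner keeps two lists $U,V$ of fragments, initially empty, such that the square matrix $(\langle u,v\rangle)_{u\in U,v\in V}$ is invertible. For a fragment $F$, let $\kappa(F)$ be the unique vector satisfying

$$\langle F,G\rangle=\sum_{u\in U}\kappa(F)_u\langle u,G\rangle \tag{2}$$

for all $G\in V$. It is a linear function of the row of $F$ and can be computed by value queries.

A *defect* is a pair of fragments $(F,G)$ that violates (2). Adding $F$ to $U$ and $G$ to $V$ preserves invertibility, because subtracting the combination in (2) from the new row leaves $(0,\dots,0,1)$. Thus at most $\rho$ defects can be added.

The table gives an estimate of $g$ on terms. Put $\mu(F)=\kappa(F)$ at a leaf, and define

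$$\mu((\theta_1\theta_2)|_I)=\sum_{u,u'\in U}\mu(\theta_1)_u\,\mu(\theta_2)_{u'}\,\kappa((uu')|_I),\qquad \hat g(\theta)=\sum_{u\in U}\mu(\theta)_u\,g(u).$$

The value $\hat g(\theta)$ is multilinear in the vectors at the leaves. The next lemma adapts the counterexample analysis for multiplicity tree automata [13, 14].

**Lemma 6.1.** *From a term $\theta$ with $\hat g(\theta)\ne g(\theta)$, a defect $(F,G)$ can be found in time polynomial in the sizes of $\theta$ and the table. Here $F$ is a subterm of $\theta$. The fragment $G$ is empty or has the form $F'(v|_I)$, where $v\in V$ and $F'$ is a subterm of $\theta$ or a member of $U$.*

*Proof.* If $\mu(\theta)=\kappa(\theta)$, then $\theta$ and the empty fragment form a defect.

Otherwise take a minimal subterm on which $\mu$ and $\kappa$ differ. It has the form $(\theta_1\theta_2)|_I$, with $\mu(\theta_i)=\kappa(\theta_i)$. Since the table is invertible, some $v\in V$ satisfies

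$$\langle(\theta_1\theta_2)|_I,v\rangle\ne\sum_{u,u'}\kappa(\theta_1)_u\,\kappa(\theta_2)_{u'}\,\langle(uu')|_I,v\rangle .$$

Test the pair $(\theta_1,\theta_2(v|_I))$ and the pairs $(\theta_2,u(v|_I))$ for $u\in U$. If none were a defect, we could use (1) and (2) to expand the left side first in $\theta_1$ and then in $\theta_2$. This would give the right side, a contradiction. ∎

### The hypothesis

A hypothesis cannot ask queries, so it cannot compute $\kappa$ on an unfamiliar $p$-free leaf. We let it substitute familiar leaves instead.

For every $p\in P$ and $J\subseteq[w]$, the learner keeps a list $W_{p,J}$ of $p$-free fragments with port set $J$. These lists are initially empty.

**Definition 6.1.** Let $S$ be a labelled cone with top in $p$. A *variant* of $\theta_S$ is obtained by replacing each $p$-free leaf, independently, by a member of the list $W_{p,J}$ for its port set $J$. Put $H(S)=1$ if some variant $\theta'$ has $\hat g(\theta')=1$, and $H(S)=0$ otherwise.

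**Lemma 6.2.** *If a variant $\theta'$ of $\theta_S$ has $g(\theta')=1$, then $Z_p$ accepts the label sequence of $p$ in $S$.*

*Proof.* Corresponding subterms of $\theta_S$ and $\theta'$ have the same port sets. The two terms therefore make the same identifications among elements of atoms. All labels in $\Phi_p$ and all $\to_p$ edges come from atoms. Hence $p$ has the same label sequence in $S$ as in the accepted cone $\theta'$. ∎

**Lemma 6.3.** *After polynomially many value queries, $H$ can be evaluated on any labelled cone in polynomial time without further queries. When $H(S)=1$, a witnessing variant can be found.*

*Proof.* Store the values $g(u)$, and store $\kappa$ for the atoms, the members of the lists $W_{p,J}$ and the fragments $(uu')|_I$.

Work upwards through $\theta_S$. At each node keep at most $|U|$ variants of the subterm whose $\mu$-vectors span those of all its variants. By bilinearity, at an inner node it suffices to combine the variants kept at its children and extract a basis. At the root $\hat g$ is a linear function of $\mu$. It is therefore non-zero on some variant exactly when it is non-zero on one of those kept. ∎

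For a non-empty realizable sequence $\pi$, let $\mathrm{cone}(\pi)$ be the labelled down-set of its last event. This is a labelled cone by (D1).

The hypothesis is the following program. It keeps a realizable sequence $\pi$, initially empty. On input $\sigma$, it takes the first function $\phi$ with input $\sigma$ such that $\pi\phi$ is realizable and $H(\mathrm{cone}(\pi\phi))=1$. It appends $\phi$ to $\pi$ and emits the output of $\phi$. If there is no such function, the result is undefined.

**Lemma 6.4.** *From a counterexample $s$, one can find in polynomial time a labelled cone $S$ with $|S|\le|s|$ and $H(S)\ne g(S)$, in which the label sequences of all components other than that of the top are accepted.*

*Proof.* Suppose $\pi\in L_Z$, $\phi\in\Phi_p$ and $\pi\phi$ is realizable. In $\mathrm{cone}(\pi\phi)$, the sequence of $p$ is its whole projection from $\pi\phi$. Every other sequence is a prefix of a projection from $\pi$, and so is accepted. Thus $g(\mathrm{cone}(\pi\phi))=1$ exactly when $\pi\phi\in L_Z$.

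Run the hypothesis on $s$. At each step compare $H$ and $g$ on $\mathrm{cone}(\pi\phi)$ for all realizable extensions with the current input. While they agree, the hypothesis and $Z$ choose the same function or both stop, and $\pi$ stays in $L_Z$. Since $s$ is a counterexample, a disagreement occurs. The first one gives $S$. ∎

### Proof of Theorem 4.1(1)

The learner submits its hypothesis. On receiving a counterexample, it obtains $S$ from Lemma 6.4. Let $p$ be the component of the top. There are three cases.

1. **$H(S)=1$ and $g(S)=0$.** The other sequences are accepted, so the sequence of $p$ is rejected. Find a variant $\theta'$ with $\hat g(\theta')=1$. By Lemma 6.2, $g(\theta')=0$. Add the defect given by Lemma 6.1.
2. **$H(S)=0$, $g(S)=1$ and $\hat g(\theta_S)=0$.** Here $\hat g(\theta_S)$ is computed using value queries for the leaves. Add the defect that Lemma 6.1 gives for $\theta_S$.
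3. **$H(S)=0$, $g(S)=1$ and $\hat g(\theta_S)=1$.** Some $p$-free leaf $F$, with port set $J$, has $\kappa(F)$ outside the span of $\kappa(W_{p,J})$. Otherwise multilinearity would express $\hat g(\theta_S)$ as a sum of values of $\hat g$ on variants, all of which are zero. Add $F$ to $W_{p,J}$.

The first two cases occur at most $\rho$ times in total. In the third case, the row of $F$ in the full connection matrix is outside the span of the rows of $W_{p,J}$, because $\kappa$ is linear in the row. The full rows of each list are therefore independent, and each list has at most $\rho$ members. The answer "yes" arrives after at most $(1+|P|2^w)\rho=O(z^w)$ counterexamples.

It remains to bound the sizes of the fragments. Members of the lists $W_{p,J}$ have at most $m$ elements. Variants, and hence members of $U$, have $O(m^2)$ elements. By Lemma 6.1, a new column exceeds an old one by $O(m^2)$ elements, so columns have $O(\rho m^2)$ elements. Every query and computation is therefore polynomial in $k+z+m$. ∎

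## 7. Fans in wide cones

We now show that a wide cone contains a structure along which many values can be compared, with few values present at any one event.

**Definition 7.1.** An *$L$-fan* in a cone consists of distinct spine events $e_1<\dots<e_L$ and connected sets $C_j\ni e_j$, such that any two of the sets intersect and no event lies in more than two of them.

The first lemma adapts the separation argument of [21], keeping every boundary linked to the spine.

**Lemma 7.1.** *Let $h\ge1$ and $u\ge2h$. A cone of width greater than $u+h$ has a set $Y$ of $u$ spine events such that any two disjoint $h$-element subsets of $Y$ are joined by $h$ disjoint paths.*

*Proof.* Suppose there is no such $Y$. Call a connected set $C$ *anchored* if $|\partial C|\le u$ and there are disjoint paths avoiding $C$, one from each element of $\partial C$ to the spine. The whole event set is anchored. We obtain a contradiction by proving, by induction on $|C|$, that anchored sets are $(u+h)$-separable.

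We may assume that $C$ contains a spine event $e$. If $|\partial C|<u$, take $T=\{e\}$. The connected components of $C\setminus T$ are anchored by the old paths and the one-vertex path $e$.

Now let $|\partial C|=u$. There are disjoint $h$-element sets $Y_1,Y_2\subseteq\partial C$ that are not joined by $h$ disjoint paths within $C\cup Y_1\cup Y_2$. Otherwise, extending such paths along the anchoring paths would show that the spine ends of the latter form a set $Y$ as in the statement.

By Menger's theorem, some set $M$ with $|M|<h$ separates $Y_1$ from $Y_2$ in this subgraph. Moreover, there are $|M|$ disjoint $Y_1$–$Y_2$ paths, with interiors in $C$, each containing exactly one element of $M$. Both $Y_1\setminus M$ and $Y_2\setminus M$ are non-empty and $C$ is connected, so $T=M\cap C$ is non-empty. Also $|\partial C|+|T|\le u+h$.

Let $C'$ be a connected component of $C\setminus T$. It cannot have neighbours in both $Y_1\setminus M$ and $Y_2\setminus M$. By symmetry, assume it has none in $Y_1\setminus M$. We anchor $C'$ as follows.

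- Elements of $\partial C'\cap\partial C$ keep their old paths.
- From $v\in\partial C'\cap T$, follow its Menger path to its end $y\in Y_1\setminus M$, and continue along the old path of $y$.

In the second case, any vertices strictly between $v$ and $y$ lie in one connected component of $C\setminus T$ adjacent to $y$. They therefore avoid $C'$. Since $y\notin\partial C'$, the old path of $y$ is not otherwise used. The new paths are thus disjoint, avoid $C'$, and number at most $u$. So $C'$ is anchored and the induction applies. ∎

The second lemma is a rooted version of an argument of Reed and Wood [22].

**Lemma 7.2.** *For $L\ge2$, every cone of width greater than $8\alpha L^7$ has an $L$-fan.*

*Proof.* Put $a=4\alpha L^2$, $h=aL^4$ and $u=Lh$. Then $u+h\le8\alpha L^7$, so Lemma 7.1 supplies a set $Y$. Cut the spine into disjoint subpaths $I_1,\dots,I_L$, each containing $h$ elements of $Y$. For $i<j$, choose a family $\mathcal P_{ij}$ of $h$ disjoint paths from $I_i$ to $I_j$. For any two of these families, form the bipartite graph whose vertices are their paths and whose edges join intersecting paths.

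Suppose one such graph has at least $ah$ edges. Its average degree is at least $\alpha(2L)^2$, so it has a $K_{2L}$ minor by Fact 2.1. For each branch set of the minor, take the union of its paths. These $2L$ sets are connected, intersect pairwise and meet the spine. An event lies on at most one path of each family, and hence in at most two of the sets. Choose a spine event in each set. At least $L$ of the chosen events are distinct, which gives a fan.

Otherwise choose one path from each family, uniformly and independently. Two given choices intersect with probability less than $ah/h^2=L^{-4}$. There are fewer than $L^4$ pairs of families, so some choice of paths $Q_{ij}\in\mathcal P_{ij}$ is pairwise disjoint. The sets

$$C_i=I_i\cup\bigcup_{j>i}Q_{ij}$$

are connected and intersect pairwise. An event lies in at most one $I_i$ and at most one $Q_{ij}$. With any $e_i\in I_i$, these sets form a fan. ∎

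## 8. Hardness under infinite width

An *oblivious program* over an alphabet $B$ computes a function $\tau:B^t\to\{0,1\}$. It has $b$ states and a *reading order* $i_1,\dots,i_L$ in which every index in $[t]$ occurs. It starts in a fixed state. At step $j$ it updates its state by a function of $j$, the current state and $x_{i_j}$. The final state determines $\tau(x)$.

Put $D=B^2$. Let $\Phi_B$ have one function for each triple $(a,d,y)\in A\times D\times D$. Its input symbol is the triple itself, its command is $a$, its value is $d$, and its output is a constant $\mathit{ok}$. Distinct functions have distinct inputs. Hence $\Phi_B$ is output-distinguishable and all machines of this type are deterministic.

**Lemma 8.1.** *Fix a cone $S$ with an $L$-fan and a reading order of length $L$. To every $\tau:B^t\to\{0,1\}$ one can assign a partial function $f_\tau$, whose only possible value at $s$ is $\mathit{ok}^{|s|}$, with the following properties.*

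1. *$f_\tau(s)$ can be computed in polynomial time from $s$, the cone, the fan, the reading order and the table of $\tau$.*
2. *For each $x\in B^t$ one can compute in polynomial time, independently of $\tau$, an input $s_x$ of length $|S|$ such that $f_\tau(s_x)$ is defined exactly when $\tau(x)=1$.*
3. *If $\tau$ has a program with $b$ states and the given reading order, then $f_\tau=f_Z$ for a machine $Z$ of type $\Phi_B$ with at most $|S|\,b\,|B|^6$ transitions.*

*Proof.* Let $R_i$ be the union of the sets $C_j$ with $i_j=i$. Since the $C_j$ intersect pairwise, $R_i$ is connected. For every event $e$, the set $\mathrm{var}(e)=\{i: e\in R_i\}$ has at most two elements. A pair in $B^2$, *interpreted at $e$*, assigns its coordinates to these variables in increasing order. Spare coordinates are ignored.

An input sequence names a sequence $\pi\in\Phi_B^*$. Suppose $\pi$ is realizable and each component's command sequence is a prefix of its sequence in $S$. By (D2), the shape of $\pi$ is a down-set of $S$. Write $(a_e,d_e,y_e)$ for the input at event $e$, and interpret $y_e$ at $e$. Call such a $\pi$ *coherent* if all its events satisfy the following conditions.

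- If $e'\to_p e$, then $y_{e'}$ and $y_e$ agree on their common variables.
- If $e$ is a write, then $d_e=y_e$.
- If $e'\rhd e$ in $S$, then $d_e$, interpreted at $e'$, agrees with $y_e$ on their common variables.

In the last case, realizability gives $d_e=d_{e'}=y_{e'}$. The assignments therefore agree across every edge of a coherent sequence. If the sequence contains the top, then it contains all of $S$. Each $R_i$ is connected, so the assignments are then restrictions of a single $x\in B^t$.

Let $f_\tau(s)$ be defined exactly when $s$ names a coherent sequence that either omits the top, or contains it and has $\tau(x)=1$. Property 1 follows from (D4).

For property 2, linearize $S$, let $y_e$ encode the restriction of $x$ to $\mathrm{var}(e)$, put $d_e=y_e$ at writes, and give each read the value of its source.

For property 3, let each control remember its position in $S$ and its last pair $y$. This suffices to enforce its command sequence and the three conditions. The control of the spine also keeps the state of the program. At $e_j$ it performs step $j$, using the value that $y_{e_j}$ gives to variable $i_j$. It permits the top event only if the program accepts. For each event there are at most $b|B|^2$ preceding states and $|B|^4$ possible labels. ∎

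**Note 8.1.** The state of the program is never stored in the memory or sent. It affects only the top event, which cannot occur until every comparison has been made. A learner therefore gains nothing by supplying inconsistent values. This is why the fan must be rooted in the spine.

We next need programs for pseudorandom functions whose number of states has an exponent independent of $t$.

**Lemma 8.2.** *Under Assumption 3.1 there is a constant $\delta$ with the following property. For every fixed $t\ge2$ there are functions $\tau_r:[n]^t\to\{0,1\}$, indexed by $r\in\{0,1\}^n$, such that:*

1. *for uniform $r$, polynomial-size circuits have negligible advantage in distinguishing the table of $\tau_r$ from a uniform table;*
2. *each $\tau_r$ has an oblivious program with $O_t(n)$ states whose reading order is $1,\dots,t$, repeated $\delta^{t-1}$ times.*

*Proof.* Composing the generator a constant number of times and truncating gives a pseudorandom generator from $n$ to $n^2$ bits. Each output bit is a function of a constant number $\delta$ of seed bits. Split the output into $n$ blocks $\mathcal G^1(r),\dots,\mathcal G^n(r)$ of length $n$. Following [23], define

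$$\tau_r(x_1,\dots,x_t)=\text{bit }x_1\text{ of }\ \mathcal G^{x_2}(\mathcal G^{x_3}(\cdots\mathcal G^{x_t}(r)\cdots)).$$

The table consists of the strings at the leaves of an $n$-ary tree of depth $t-1$, in which every inner node applies the generator. Replace these applications by uniform outputs, one at a time, in breadth-first order. Consecutive distributions differ in one application to a uniform seed that is used nowhere else. There are polynomially many steps, which proves the first claim.

For fixed $x$, unfolding the definition gives a $\delta$-ary formula of depth $t-1$ in the bits of $r$. The program makes one pass over $x$ for each of its $\delta^{t-1}$ branches.

In a pass it keeps a pointer in $[n]$, initially $x_1$. When it reads $x_i$, for $i\ge2$, the pointer designates an output bit of $\mathcal G^{x_i}$. The program records the $\delta$-ary Boolean function computing that bit, and moves the pointer to the argument selected by the branch. At the end of the pass it records the indicated bit of $r$. The generator and $r$ are built into the transition tables.

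After all passes, the record determines the value of the formula. The number of possible records depends only on $t$ and $\delta$, so there are $O_t(n)$ states. ∎

### Proof of Theorem 4.1(2) and (3)

For (2), we may take $c$ to be a positive integer. Put

$$t=7c+1,\qquad L=t\delta^{t-1},\qquad w_c=8\alpha L^7.$$

Suppose $K$ has width greater than $w_c$ and a learner running in time $O((k+z+m)^c)$. By Lemma 7.2, some cone $S$ has an $L$-fan. Fix $S$, take $B=[n]$, and let $n$ grow.

By Lemmas 8.1 and 8.2, each $f_{\tau_r}$ is computed by a machine with $k=O(n^4)$ and $z=O(n^7)$. As long as all counterexamples have length $|S|$, the learner uses at most $\Theta=O(n^{7c})$ steps on such a target.

Given the table of an arbitrary $\tau:[n]^t\to\{0,1\}$, perform the following test. Run the learner on $\Phi_B$ for at most $\Theta$ steps, answering value queries according to $f_\tau$. At an equivalence query, evaluate the hypothesis on all $s_x$. If it is defined exactly at those with $\tau(x)=1$, accept. Otherwise return the first $s_x$ at which this fails, which is a valid counterexample. Reject if the simulation ends without acceptance. With $S$ and its fan built in, the test has polynomial-size circuits.

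If $\tau=\tau_r$, the test accepts with probability at least $1/2$. Indeed, on a successful run it accepts no later than the first correct hypothesis, and until then the time bound applies.

Now let $\tau$ be uniform, and fix the learner's random choices. Each answer is specified by a bit saying whether a value is defined, or by an element of $[n]^t$. An accepted table is determined by the last hypothesis, and hence by the preceding answers. The number of accepted tables is therefore at most

$$(n^t+3)^{\Theta}=2^{O(n^{7c}\log n)}.$$

There are $2^{n^{7c+1}}$ tables, so the acceptance probability tends to zero. This contradicts Lemma 8.2 and proves (2).

For (3), use the fixed type $\Phi_{\{0,1\}}$, which has four data values. Suppose it has a learner with exponent $c$, and again put $t=7c+1$. For a cone $S$ of width at least $(\log_2|S|)^8$, let $n$ be the least power of two with $n\ge|S|$.

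Write each argument of $\tau_r$ in binary. By buffering one argument at a time, the program of Lemma 8.2 becomes a program over $\{0,1\}$ with $O_t(n^2)$ states and length $L'=L\log_2n$. For large $S$ we have $8\alpha(L')^7<(\log_2|S|)^8$, so $S$ has an $L'$-fan. Lemma 8.1 gives targets with $z=O(n^3)$ and counterexamples of length at most $n$. The same test contradicts Lemma 8.2 for infinitely many $n$. ∎

### Consequences

**Corollary 8.1.** *Under Assumption 3.1, the following are equivalent for a discipline $K$ with one component:*

1. *$K$ is polynomially learnable;*
2. *the shapes in $K$ have bounded tree-width;*
3. *the MSO theory of $K$ is decidable.*

*Proof.* Every non-empty shape is a cone equal to its spine. So 1 and 2 are equivalent by Theorem 4.1 and Note 4.1.

An MSO-definable class of bounded tree-width has a decidable MSO theory [25]. Conversely, Seese [29] proved that a graph class has bounded tree-width if its MSO theory with quantification over edge sets is decidable. In a shape, an edge is determined by its head and its relation. Edge sets can therefore be represented by vertex sets, and Seese's theorem applies. ∎

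**Corollary 8.2.** *Without any cryptographic assumption, the following disciplines are polynomially learnable:*

- *one stack, with $O(z^3)$ equivalence queries;*
- *a fixed number of stacks in one component, under the bounded-phase or the ordered restriction of [10];*
- *a fixed network of unbounded channels whose undirected multigraph is a forest.*

*Under Assumption 3.1, neither one queue nor two unrestricted stacks in one component is polynomially learnable, even for a fixed type.*

*Proof.* Stack shapes are outerplanar, so their width is at most 3. The other positive cases have bounded tree-width by [10].

For the queue, perform $l$ insertions followed by $l^2$ pairs consisting of a removal and an insertion. Contract each pair. Pair $i$ becomes adjacent to pairs $i+1$ and $i+l$, so the shape has an $l\times l$ grid minor. For two stacks, push $l$ items and transfer them from one stack to the other $l$ times. Contracting each pop with the following push again gives the grid. These cones have size $O(l^2)$ and width at least $l$, so Theorem 4.1(3) applies. ∎

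With several components, width cannot be replaced by the tree-width of the cones.

**Example 8.1.** Let each of two senders have a channel to each of two receivers. Add a fifth component that may read just one message from each receiver. A cone with top in the fifth component has a spine of at most two events, and so has width at most 2. Every other cone lies in a tree-shaped subnetwork. The discipline therefore has finite width and is polynomially learnable.

Nevertheless, its cones have unbounded tree-width. Let both senders alternate between the receivers. Let one receiver alternate between its channels, and let the other do so with a lag of $l$ messages. The first receiver joins round $i$ of one sender to round $i$ of the other, while the second joins round $i$ to round $i+l$. After $l^2$ rounds there is an $l\times l$ grid minor. Two final messages to the fifth component place it inside a cone.

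## 9. Conclusions

For the disciplines of Definition 4.1, with known output-distinguishable processing functions and programs as hypotheses, finite width gives polynomial-time exact learning of deterministic stream X-machines. This includes communicating machines and unbounded memories. Under Assumption 3.1, finite width is also necessary. For a single component, the boundary coincides with that of MSO decidability.

Three questions remain open here. The learner asks $O(z^w)$ equivalence queries, whereas the lower bound forces only an exponent $\Omega(\log w)$ in the running time. For a fixed set of data values, we have not classified the disciplines whose width is infinite but grows more slowly than Theorem 4.1(3) requires. Finally, it would be useful to know for which disciplines the learned program can be efficiently converted into a small machine of the original type.

## References

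[1] D. Angluin, Learning regular sets from queries and counterexamples, Inf. Comput. 75 (1987) 87–106.

[2] M. Holcombe, F. Ipate, Correct Systems: Building a Business Process Solution, Springer, 1998.

[3] F. Ipate, M. Gheorghe, R. Lefticaru, Fundamental results for learning deterministic extended finite state machines from queries, Theor. Comput. Sci. 862 (2021).

[4] Y. Chen, A. Farzan, E. M. Clarke, Y. Tsay, B. Wang, Learning minimal separating DFAs for compositional verification, in: TACAS, 2009, pp. 31–45.

[5] J. Laumen, L. Snel, F. Vaandrager, An $L^{\#}$ based algorithm for active learning of minimal separating automata, arXiv:2605.15294, 2026.

[6] V. Kumar, P. Madhusudan, M. Viswanathan, Minimization, learning, and conformance testing of Boolean programs, in: CONCUR, 2006.

[7] J. Michaliszyn, J. Otop, Learning deterministic visibly pushdown automata under accessible stack, in: MFCS, 2022.

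[8] P. Mathew, V. Penelle, A. V. Sreejith, Learning deterministic one-counter automata in polynomial time, in: LICS, 2025.

[9] B. Bollig, J.-P. Katoen, C. Kern, M. Leucker, Learning communicating automata from MSCs, IEEE Trans. Softw. Eng. 36 (2010).

[10] P. Madhusudan, G. Parlato, The tree width of auxiliary storage, in: POPL, 2011.

[11] C. Aiswarya, P. Gastin, K. Narayan Kumar, Verifying communicating multi-pushdown systems via split-width, in: ATVA, 2014.

[12] A. Beimel, F. Bergadano, N. H. Bshouty, E. Kushilevitz, S. Varricchio, Learning functions represented as multiplicity automata, J. ACM 47 (2000).

[13] A. Habrard, J. Oncina, Learning multiplicity tree automata, in: ICGI, 2006.

[14] I. Marušić, J. Worrell, Complexity of equivalence and learning for multiplicity tree automata, J. Mach. Learn. Res. 16 (2015).

[15] M. Freedman, L. Lovász, A. Schrijver, Reflection positivity, rank connectivity, and homomorphism of graphs, J. Amer. Math. Soc. 20 (2007).

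[16] N. Labai, J. A. Makowsky, On the exact learnability of graph parameters: the case of partition functions, in: MFCS, 2016.

[17] D. Angluin, M. Kharitonov, When won't membership queries help?, J. Comput. Syst. Sci. 50 (1995).

[18] A. Daniely, G. Vardi, From local pseudorandom generators to hardness of learning, in: COLT, 2021.

[19] M. Grohe, The complexity of homomorphism and constraint satisfaction problems seen from the other side, J. ACM 54 (2007).

[20] D. Marx, Can you beat treewidth?, Theory Comput. 6 (2010).

[21] R. Diestel, T. R. Jensen, K. Yu. Gorbunov, C. Thomassen, Highly connected sets and the excluded grid theorem, J. Combin. Theory Ser. B 75 (1999).

[22] B. A. Reed, D. R. Wood, Polynomial treewidth forces a large grid-like-minor, European J. Combin. 33 (2012).

[23] O. Goldreich, S. Goldwasser, S. Micali, How to construct random functions, J. ACM 33 (1986).

[24] A. Thomason, An extremal function for contractions of graphs, Math. Proc. Cambridge Philos. Soc. 95 (1984).

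[25] B. Courcelle, J. Engelfriet, Graph Structure and Monadic Second-Order Logic, Cambridge University Press, 2012.

[26] O. Goldreich, Candidate one-way functions based on expander graphs, ECCC TR00-090, 2000.

[27] A. Jain, H. Lin, A. Sahai, Indistinguishability obfuscation from well-founded assumptions, in: STOC, 2021.

[28] S. Arnborg, D. G. Corneil, A. Proskurowski, Complexity of finding embeddings in a $k$-tree, SIAM J. Algebraic Discrete Methods 8 (1987).

[29] D. Seese, The structure of the models of decidable monadic theories of graphs, Ann. Pure Appl. Logic 53 (1991).
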